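\documentclass[10pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate,esint}

\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bt}{\bar t}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Div}{div}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Regularity in Elastic Image Registration]{Regularity of Optimal Deformations in Elastic Image Registration with Exact Mass Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wlaz\l{}o, Fe\ss{}ler, Pinnau, Siedow and Tse register two planar images by minimizing the linear elastic energy among deformations that preserve mass exactly. They obtain minimizers in $H^1$. We prove that every such minimizer is a $C^{1,\alpha}$ diffeomorphism of the open image domain if the intensities are positive and locally Lipschitz, and a smooth diffeomorphism if they are smooth. It has a Lagrange multiplier of matching regularity. The result holds for all positive Lam\'e parameters and needs no smallness assumption. The main tool is a null Lagrangian, built from elliptic coordinates in the plane of divergence and curl, which controls the second derivatives of solutions.
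\end{abstract}

\maketitle

\section{Introduction}

In image registration one looks for a deformation that aligns a template image with a reference image. When the intensities are mass densities, the deformation should carry one density exactly onto the other. It is then used to transfer contours, landmarks and grids between the images, and for this purpose it should be a diffeomorphism.

Wlaz\l{}o et al.\ \cite{WF} model this task as follows. Given densities $\rho_R,\rho_T$ on $\Omega\subset\R^2$, they minimize the strain energy
\begin{equation}\label{S}
\mathcal S(u)=\int_\Omega \frac\mu4|\nabla u+\nabla u^\top|^2+\frac\lambda2(\Div u)^2\,dx
\end{equation}
among deformations $\phi=id+u$ which fix the boundary and satisfy $\det(\nabla\phi)\,\rho_T\circ\phi=\rho_R$. They prove existence in $H^1$ and solve a discrete optimality system. They prefer \eqref{S} to the quadratic transport cost because they expect it to produce regular deformations. Their analysis leaves open whether it does, and whether the continuous problem has a Lagrange multiplier. We answer both questions affirmatively in the interior of $\Omega$.

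Regularity under a Jacobian constraint has mostly been studied for $\det\nabla\phi=1$, see \cite{GKL} for an overview. Evans and Gariepy \cite{EG} proved partial regularity of minimizers that are assumed to be Lipschitz and nondegenerate. Chaudhuri and Karakhanyan \cite{CK} obtained a multiplier under additional integrability. For the Dirichlet energy, Bauman, Owen and Phillips \cite{BOP} found maximum principles and deduced smoothness of equilibria which already have sufficiently integrable second derivatives. Ghoussoub et al.\ \cite{GKLP} showed that a regular equilibrium whose pressure is close enough to convex is the minimizer. These results all start from more regularity than the direct method provides. Recently Guerra and Tione proved $C^1$ regularity for a class of conformally invariant polyconvex energies \cite{GT1}. They also constructed a singular minimizer of a smooth, strongly polyconvex planar functional \cite{GT2}. One should therefore expect a proof to depend on the particular energy.

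The energy \eqref{S} is not invariant under rotations of the target, and the maximum principles of \cite{BOP} are not available for it. We replace them by an exact two-form which is coercive on solutions. For bounded gradients it comes from a separation of variables in elliptic coordinates (Lemma~\ref{lem:ell}). For large gradients it splits into two parts, one elliptic in the reference image and one in the template image. The functions $z$ and $p$ attached to these parts are the analogues of the two quantities studied in \cite{BOP}.

Several further ingredients are borrowed. Deducing regularity from a priori estimates by deforming the integrand is an idea from the theory of parametric integrands, cf.\ \cite{SSA}. We also use integrands that are quadratic at infinity \cite{CE}, the Rad\'o--Kneser--Choquet argument in the form of \cite{AN}, and hole filling \cite{Wi}.

Section~\ref{sec:main} states the theorem. Section~\ref{sec:pen} approximates a given minimizer by diffeomorphisms, Section~\ref{sec:est} bounds their second derivatives, and Section~\ref{sec:reg} passes to the limit. Section~\ref{sec:con} concludes. The pointwise calculations are carried out in Appendix~\ref{app}.

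\section{Mathematical formulation and regularity theorem}\label{sec:main}

We consider the problem
\begin{equation}\label{P}
\begin{aligned}
\min\nolimits_{\phi\in id+H^1_0(\Omega;\R^2)}&\quad\mathcal S(\phi-id)\\
\text{subject to}&\quad \phi\in\overline\Omega\ \text{ and }\ \det(\nabla\phi)\,\rho_T\circ\phi=\rho_R\quad\text{a.e.\ in }\Omega .
\end{aligned}\tag{P$_\phi$}
\end{equation}

\begin{ass}\label{a1}
The set $\Omega\subset\R^2$ is a bounded Lipschitz domain, $\mu>0$ and $\lambda\ge-\mu$.
\end{ass}

\begin{ass}\label{a2}
The densities $\rho_R,\rho_T\in C(\overline\Omega)$ are positive, have equal mass and are locally Lipschitz in $\Omega$.
\end{ass}

\begin{Thm}\label{thm}
Under Assumptions \ref{a1} and \ref{a2}, every minimizer $\phi=id+u$ of \eqref{P} belongs to $W^{2,q}_{loc}(\Omega)$ for all $q<\infty$ and is a $C^1$ diffeomorphism of $\Omega$ onto itself. Near every point of $\Omega$ there is a multiplier $p$, belonging to $W^{1,q}$ for all $q<\infty$, such that
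\begin{equation}\label{KKT}
\mu\Delta u+(\mu+\lambda)\nabla\Div u=(\rho_T\circ\phi)\cof(\nabla\phi)\nabla p .
\end{equation}
If $\rho_R,\rho_T\in C^{m,\alpha}_{loc}(\Omega)$ with $m\ge1$ and $0<\alpha<1$, then $\phi$ is locally $C^{m+1,\alpha}$ and $p$ is locally $C^{m,\alpha}$.
\end{Thm}

\begin{Rem}
Minimizers exist whenever the feasible set is nonempty \cite{WF}, for instance for smooth data \cite{DM}. Continuity of the densities would not suffice for Theorem~\ref{thm}, because some positive continuous functions are not Jacobians of bi-Lipschitz maps \cite{BK}. Equation \eqref{KKT} and the constraint do not suffice either, as the double covering map shows for $\lambda=-\mu$ \cite{Be}.
\end{Rem}

The proof has three parts: 1) approximation of a minimizer by smooth diffeomorphisms which minimize penalized energies, 2) a weighted second derivative estimate independent of the penalty, 3) decay of this estimate on small discs.

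We identify $\R^2$ with $\mathbb C$ and two-forms with their densities. For $F=\nabla\phi$ put
\[
a=\partial\phi,\quad b=\bar\partial\phi,\quad J=\det F=|a|^2-|b|^2,\quad e=\tfrac12|F|^2=|a|^2+|b|^2,
\]
\[
t=|a|+|b|,\qquad s=|a|-|b|,\qquad \bt=(1+t^2)^{1/2}.
\]
Thus $t$ and $|s|$ are the singular values of $F$, and $ts=J$. Second derivatives are measured by
\begin{equation}\label{n}
n^2=\bt^{\,2}+\bt^{\,-2}\sum\nolimits_{i,l}\big(|\nabla F_{il}|^2+|\cof F\,\nabla F_{il}|^2\big).
\end{equation}
In particular $|\nabla F|\le\bt n$. Up to an additive constant, $\mathcal S(\phi-id)=(2\mu+\lambda)\int Q(\nabla\phi)$, where
\begin{equation}\label{Q}
Q=e-2\gamma(\Im a)^2,\qquad \gamma=\frac{\mu+\lambda}{2\mu+\lambda}\in[0,1),\qquad Q+\gamma J\ge(1-\gamma)e .
\end{equation}

\begin{Prop}[Iwaniec and \v Sver\'ak \cite{IS}]\label{prop:IS}
A map $\phi\in H^1_{loc}(\R^2;\R^2)$ with $J>0$ a.e.\ and $|F|^2/J\in L^1_{loc}$ is a homeomorphism followed by a holomorphic function.
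\end{Prop}

If such a map is the identity outside a compact set, it has degree one and is a homeomorphism. Hence feasible maps, extended by the identity, are homeomorphisms.

Fix a minimizer $\phi_*$, a point $x_0\in\Omega$ and a disc $D\Subset\Omega$ containing $\phi_*(x_0)$. Let $U=\phi_*^{-1}(D)$, which is a Jordan domain, and let $\X=\phi_*+H^1_0(U;\R^2)$. Extend $\rho_R|_{\overline U}$ and $\rho_T|_{\overline D}$ to positive Lipschitz functions on $\R^2$ which are constant near infinity. By Proposition~\ref{prop:IS}, a map in $\X$ that satisfies the constraint for the extended densities maps $U$ onto $D$, so it is a competitor in \eqref{P}. Therefore $\phi_*$ minimizes $\int_UQ$ among these maps.

\section{Penalization}\label{sec:pen}

\subsection{Penalized energy}
Let $L$ be large and $\kappa=L^{20}$. In all objects depending on $L$, the densities are replaced by mollifications with uniform error at most $1/\kappa$. Constants $c,C>0$ do not depend on $L$. Constants $c_L,C_L$ may depend on $L$, but not on the parameter $\epsilon$ below.

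Fix three smooth functions on $\R$. The function $h$ vanishes on $(-\infty,\frac12]$, is affine on $[\frac32,\infty)$ and has $h''>0$ in between. The function $\chi$ has values in $[0,1]$, is supported in $(\frac34,\frac54)$ and equals $1$ near $1$. The function $g_0$ is nonincreasing, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. Let $V(x,y)$ be smooth with $-1\le V\le0$ and $|\nabla V|\le1$. It will be used to select $\phi_*$. With $y$ standing for $\phi(x)$, set
\[
j=\frac{\rho_T(y)J}{\rho_R(x)},\qquad g=g_0\Big(\frac{\log|F|}{\log L}\Big),\qquad q=g\,\big(2\gamma(\Im a)^2-V\big),\qquad H=\kappa\rho_Rh(j).
\]
The penalized integrand and its pressure are
\begin{equation}\label{W}
W=e-\chi(j)q+H,\qquad p=\kappa\big(h(j)-jh'(j)\big)+j\chi'(j)q/\rho_R .
\end{equation}
Then $W\ge Q+V+H$ and $|p|\le C\kappa$, and $p=0$ for $j\le\frac12$. The term $\chi q$ vanishes outside
\[
\A=\{\tfrac34\le j\le\tfrac54,\ |F|\le L^2\}.
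\]
The Euler--Lagrange equation of $W$ is
\begin{equation}\label{EL}
\Div(F-\chi q_F)+\chi q_y=\rho_T\cof F\,\nabla\big(\chi'q/\rho_R-\kappa h'\big).
\end{equation}
For smooth solutions it implies $\Div(F^\top W_F-WI)=-W_x$, which reads
\begin{equation}\label{Esh}
\rho_R\nabla p=\Div\Sigma-\chi q_x,\qquad \Sigma=F^\top(F-\chi q_F)-(e-\chi q)I,\qquad|\Sigma|\le C\bt^{\,2}.
\end{equation}

We also modify $W$ for very large gradients. For $M>1$, $\epsilon>0$ and $0\le\tau\le2$ let
\begin{gather*}
m_\epsilon=M-(M-1)g_0(\epsilon\log|F|),\qquad c_\epsilon=g_0(\epsilon\log|F|-2),\\
W^\tau_\epsilon=m_\epsilon e+\min(\tau,1)\,c_\epsilon H-(\tau-1)_+\chi q,\qquad W_\epsilon=W^2_\epsilon .
\end{gather*}
We always take $L$ large, then $M=M(L)$ large, and then $\epsilon$ small. Thus $W_\epsilon\ge W$, with equality for $|F|\le\exp(1/\epsilon)$, and $W^\tau_\epsilon=Me$ for $|F|\ge\exp(4/\epsilon)$.

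\begin{Lem}\label{lem:pc}
For all $x,y,\tau$ and $F_0$ there is $l\in\R$ such that $f=W^\tau_\epsilon(x,y,\cdot)$ satisfies
\[
f(F)-f(F_0)-Df(F_0):(F-F_0)\ge c|F-F_0|^2+l\det(F-F_0)\quad\text{for all }F.
\]
\end{Lem}

\begin{proof}
Regard $j$ as an independent variable in $e+\gamma\det F-\chi(j)q+\kappa\rho_Rh(j)$. By \eqref{Q}, the Hessian in $F$ is at least $1-\gamma-C/\log L$. On the support of $\chi$ the mixed derivatives are $O(L^2)$, and the second derivative in $j$ is at least $c\kappa-CL^4$. The function is therefore convex in $(F,j)$, uniformly so in $F$. This proves the inequality for $W$, and likewise for each $\tau$ if $m_\epsilon$ and $c_\epsilon$ are replaced by $1$.

The Hessian of $(m_\epsilon-1)e$ is $(m_\epsilon-1)I+O(M\epsilon)$. Suppose $|F_0|\le\exp(5/(2\epsilon))$. Adding this term preserves the inequality, and it gains $\frac M4|F-F_0|^2$ when $|F|\ge\exp(3/\epsilon)$. The gain compensates for subtracting $(1-c_\epsilon)H\le C_L|F|^2$. Suppose now $|F_0|>\exp(5/(2\epsilon))$. We have $D^2f\ge(m_\epsilon-C')I$ with $C'$ independent of $M$, and $m_\epsilon=M$ on all but a small fraction of every segment starting at $F_0$. Taylor's formula gives the claim with $l=0$.
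\end{proof}

The integrands are thus uniformly strongly quasiconvex, and $\int_UW_\epsilon$ has a minimizer in $\X$.

\subsection{Pointwise inequalities}
The next two propositions are proved in Appendix~\ref{app}. Forms in the variables $(x,y,F)$ are evaluated along $(x,\phi,\nabla\phi)$. The statements concern only the second order Taylor polynomial of $\phi$ at one point. Let $\omega_0=\Im(\bar b\,db-\bar a\,da)$.

\begin{Prop}\label{prop:form}
There are a smooth function $E$ with $ce-C\le E\le Ce$, a smooth angle $\psi$ defined for $J>0$, and a smooth one-form $\omega$, which equal $e$, $\arg a$ and $\omega_0$ outside $\A$ and have the following properties. Put
\[
z=E/\rho_R-p,\qquad \Xi=p\,d\psi+\omega/\rho_R,\qquad \N=-d\Xi .
\]
Then at every point where \eqref{EL} holds:
\begin{enumerate}[(a)]
\item $\N\ge cn^2-C\bt^{\,2}$.
\item $|\omega|+|\nabla z|+|\cof F\,\nabla p|\le C\bt n$. If $j\ge\frac12$, or if $J>0$ and $t\ge1$, then $|\nabla\psi|\le Cn$. In $\A$ we have $|\nabla j|\le n/L$.
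\item Let $\Lambda$ be large, let $G$ be smooth with $0\le G'\le1$ and $|G''|\le2/\Lambda$, and set
\[
\Xi_G=G(p)\,d\psi+\bar G\,\omega/\rho_R,\qquad \bar G=\int_0^1G'(p-\sigma E/\rho_R)\,d\sigma .
\]
If $0<j\le\frac32$, then $-d\Xi_G\ge-C(\Lambda^{-1/10}n^2+\bt n)$.
\item Where $\chi=g=1$ locally, $\Xi=\sum_{i=1}^3f_i\,dg_i$ with $g_1=\psi$, $g_2+ig_3=b/|a|$, $|\nabla g_i|\le Cn$ and $|\nabla f_i|\le C\bt^{\,2}n$.
\end{enumerate}
\end{Prop}

For later use, $\bar GE/\rho_R=G(p)-G(-z)$, and hence
\begin{equation}\label{dG}
(E/\rho_R)\,d\bar G=(G'(p)-\bar G)\,dp+(G'(-z)-\bar G)\,dz .
\end{equation}

\begin{Prop}\label{prop:form2}
For each $\tau$ there is a smooth one-form $\Xi'$ with $|\Xi'|\le C_L\bt(1+|\nabla F|)$ such that the Euler--Lagrange equation of $W_\epsilon^\tau$ implies
\begin{equation}\label{tame}
-d\Xi'\ge c_L|\nabla F|^2-C_L(\bt^{\,2}+\epsilon\bt^{\,4}).
\end{equation}
If $\rho_R,\rho_T,V$ are constant, then $\Xi'$ is a form in $F$ alone, and the coefficients of $d\Xi'$ are bounded uniformly in $F$ and $\tau$.
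\end{Prop}

\subsection{Smoothness}
The \emph{excess} of a map $w$ on a disc $B$ is $\fint_B|\nabla w-(\nabla w)_B|^2$. We need the classical decay estimate for almost minimizers.

\begin{Prop}[\cite{Ev,DGG}]\label{prop:eps}
Let $f(F)$ be strongly quasiconvex with bounded second and third derivatives. There are $\varepsilon_0,\alpha_0,C_0>0$, depending only on these bounds and the quasiconvexity constant, with the following property. Suppose that $w\in H^1(B_1)$ has excess at most $\varepsilon_0$ on $B_1$, and that for some $\delta\le\varepsilon_0$
\begin{equation}\label{alm}
\int_{B_r}f(\nabla w)\le\int_{B_r}f(\nabla w+\nabla v)+\delta r^{1/2}\int_{B_r}(1+|\nabla v|^2)
\end{equation}
for all $r\le1$ and $v\in H_0^1(B_r)$. Then the excess on $B_r$ is at most $C_0r^{\alpha_0}$.
\end{Prop}

No bound on the mean of $\nabla w$ is needed here. One may subtract a linear map from $w$ and translate $f$ without changing the hypotheses.

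\begin{Lem}\label{lem:smooth}
Every minimizer $\phi$ of $\int_UW_\epsilon$ in $\X$ belongs to $C(\overline U)\cap C^\infty(U)$.
\end{Lem}

\begin{proof}
In this proof all parameters are fixed, and constants may depend on them. The Euler--Lagrange equation has the form
\begin{equation}\label{lap}
\Delta\phi=\Div f_1+f_0,\qquad |f_0|+|f_1|\le C,\qquad f_1=0\ \text{ where }|\nabla\phi|\ge\exp(4/\epsilon).
\end{equation}
Subtracting a Newtonian potential gives $\phi\in C(\overline U)$ and $\phi=\phi_*$ on $\partial U$, since Jordan domains are regular for the Dirichlet problem. By the Calder\'on--Zygmund estimate, $\nabla\phi\in BMO_{loc}$. More precisely, $\phi\in C^{0,1/2}_{loc}$ and
\begin{equation}\label{bmo}
\limsup_{r\to0}\fint_{B_r(x)}|\nabla\phi-(\nabla\phi)_{B_r(x)}|^4\le C\quad\text{for every }x,
\end{equation}
where $C$ depends only on the bound in \eqref{lap}.

Fix $x_1\in U$ and let $f^\tau=W_\epsilon^\tau(x_1,\phi(x_1),\cdot)$. Besides $\phi$ we consider minimizers on discs of $\int f^\tau(\nabla w)$ and of
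\begin{equation}\label{sel}
\int f^\tau(\nabla w)+(1+|w-w_*|^2)^{1/2},
\end{equation}
where $w_*$ is a given map. All these maps satisfy \eqref{lap} and \eqref{bmo} with common constants. After rescaling a small disc, they satisfy \eqref{alm} for the integrand frozen at its centre, and $\delta$ tends to zero with the radius. Call a point \emph{singular} if the excess on discs centred there does not tend to zero. By Proposition~\ref{prop:eps}, the excess is at least $\varepsilon_0$ on all small discs around a singular point. Near any other point the gradient is H\"older continuous, by Campanato's criterion.

\emph{Step 1: compactness.} Take a sequence of such maps with singular points, whose frozen integrands are $f^{\tau_i}$ with $\tau_i\to\tau$. Rescale sufficiently small discs and subtract constants. We obtain maps $w_i$ on $B_1$ with $\delta_i\to0$, with excess at least $\varepsilon_0$ on every $B_r$, and with $\nabla w_i-A_i$ bounded in $L^4$ for some matrices $A_i$.

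If $|A_i|\to\infty$, then $f_1\to0$ in measure in \eqref{lap}. A subsequence of $w_i-A_ix$ then converges in $H^1_{loc}$ to a harmonic map, which contradicts the lower bound on the excess. So we may assume $w_i\rightharpoonup w$ in $W^{1,4}$. Test \eqref{alm} with $\zeta(w+v-w_i)$, where $v\in H_0^1$, and let the cutoff $\zeta$ increase to $1$. This gives
\[
\limsup\int f^\tau(\nabla w_i)\le\int f^\tau(\nabla w+\nabla v).
\]
By Lemma~\ref{lem:pc}, $f^\tau-c|F|^2$ is quasiconvex. Lower semicontinuity shows that $w_i\to w$ in $H^1$ and that $w$ is a minimizer. It is singular at $0$.

Let $\mathcal T$ be the set of $\tau$ for which $\int f^\tau$ has a minimizer with a singular point. We have shown that $\mathcal T$ is closed, that minimizers of \eqref{sel} have no singular points if $\tau\notin\mathcal T$, and that $x_1$ is not singular for $\phi$ if $2\notin\mathcal T$.

\emph{Step 2: $\mathcal T$ is empty.} Suppose not, and let $\tau_*=\min\mathcal T$. Maps in $H^2_{loc}$ have no singular points, by Poincar\'e's inequality. Since $f^0$ is uniformly convex, $\tau_*>0$. Let $w_*$ be a singular minimizer for $\tau_*$. For $\tau<\tau_*$ let $w_\tau$ minimize \eqref{sel} with the boundary values of $w_*$. Then $w_\tau\in C^2$ by Step 1 and Schauder theory. Since $f^\tau\to f^{\tau_*}$ uniformly, $w_\tau\rightharpoonup w_*$ in $H^1$ as $\tau\uparrow\tau_*$.

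For frozen coefficients, $-d\Xi'$ is a quadratic form in $\nabla F$ and the equation is linear in $\nabla F$. By homogeneity, \eqref{tame} gives $-d\Xi'\ge c|\nabla F|^2$ on solutions. By ellipticity, any second derivative differs by $O(|\Div Df^\tau(F)|)$ from one that solves the equation. Thus every $C^2$ map satisfies
\[
-d\Xi'\ge c|\nabla F|^2-C|\Div Df^\tau(F)|^2 .
\]
For $w_\tau$ the last term is bounded. Multiply by $\zeta^2$, where $\zeta$ is a cutoff, and integrate by parts. It follows that $w_\tau$ is bounded in $H^2_{loc}$. Hence $w_*\in H^2_{loc}$, a contradiction.

So $\nabla\phi$ is locally H\"older continuous, and Schauder theory gives smoothness.
\end{proof}

\subsection{Injectivity}

\begin{Lem}\label{lem:RKC}
Every minimizer $\phi$ of $\int_UW_\epsilon$ in $\X$ is a diffeomorphism of $U$ onto $D$ with $J>0$.
\end{Lem}

\begin{proof}
Let $w$ be the scalar product of $\phi$ with a unit vector. At a critical point of $w$ we have $J=0$. Nearby $W_\epsilon=m_\epsilon e$, so $\Div(\sigma\nabla w)=0$ with a smooth function $\sigma>0$. By the Hartman--Wintner theorem \cite{HW}, either $w$ is constant near the point, or the point is an isolated critical point surrounded by at least four sectors in which $w$ is alternately larger and smaller. Hence the interior of the critical set is closed in $U$. It is empty because $w$ is not constant. In particular $w$ has no local extrema in $U$, and $\phi(U)\subset D$.

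For any $l$, each component of $\{w>l\}\subset\overline U$ therefore meets $\partial U$. The set $\{w>l\}\cap\partial U$ is connected, because $\phi$ maps $\partial U$ homeomorphically onto a circle. Thus $\{w>l\}$ is connected, and so is $\{w<l\}$. By the Jordan curve theorem this is incompatible with four alternating sectors. Hence $J\ne0$, and $\phi\colon U\to D$ is a proper local diffeomorphism. It is a diffeomorphism, and the boundary values fix its orientation.
\end{proof}

\subsection{Convergence}
From now on $B_r=B_r(x_0)$, and $R$ is fixed with $B_{3R}\Subset U$.

\begin{Lem}\label{lem:conv}
One can choose $V=V_L\to0$ in $C^1$, $\epsilon=\epsilon(L)$ and minimizers $\phi_L$ of $\int_UW_\epsilon$ such that $\phi_L\to\phi_*$ in $H^1(U)$ and $j\to1$ in $L^1(U)$ as $L\to\infty$. Moreover, $\phi_L$ satisfies \eqref{Esh} and the inequalities of Proposition~\ref{prop:form} up to additive errors which are supported in $Y=\{|F|\ge\exp(1/\epsilon)\}$ and tend to zero in $L^1(B_{3R})$, uniformly in $G$. The bounds on $\omega$ and $\nabla\psi$ hold without error.
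\end{Lem}

\begin{proof}
Let $\tilde h(j)=h(j)-h(1)-h'(1)(j-1)$ and $\mathcal J_L(\phi)=\int_UQ+\kappa\rho_R\tilde h(j)$. The integral of $\rho_Rj=\rho_T(\phi)J$ is constant on $\X$, and hence so is that of $H-\kappa\rho_R\tilde h$. A sequence along which $\mathcal J_L$ is bounded is bounded in $H^1$ and has $j\to1$ in $L^1$. By the weak continuity of Jacobians, its weak limit points satisfy the constraint. Therefore $\mathcal J_L(\phi_*)-\inf_\X\mathcal J_L\to0$. Choose $0<\delta_L\to0$ with
\[
\mathcal J_L(\phi_*)-\inf\nolimits_\X\mathcal J_L+\int_{U\cap\{|\nabla\phi_*|>L\}}(1+|\nabla\phi_*|^2)\le\delta_L^2 .
\]
Take smooth $f_L\to\phi_*$ uniformly with $\delta_L\|\nabla f_L\|_\infty\to0$, and let $V=-\delta_L/(1+|y-f_L(x)|^2)$. As $\epsilon\to0$, the $W_\epsilon$-energy of $\phi_*$ tends to its $W$-energy. For all small $\epsilon$, every minimizer $\phi$ thus satisfies
\[
\mathcal J_L(\phi)+\int_UV(x,\phi)\le\mathcal J_L(\phi_*)+\int_UV(x,\phi_*)+C\delta_L^2 .
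\]
It follows that $\int_U(1+|\phi-f_L|^2)^{-1}\to|U|$, so $\phi\to\phi_*$ in measure as $L\to\infty$. Also $j\to1$ in $L^1$ and $\limsup\int_UQ(\nabla\phi)\le\int_UQ(\nabla\phi_*)$. By \eqref{Q} the convergence is strong in $H^1$.

Now fix $L$. Multiply \eqref{tame} by $\zeta^2$, where $\zeta$ is a cutoff, and integrate by parts. The embedding $W^{1,1}\subset L^2$ gives
\[
\int\zeta^2|F|^4\le C\int_U|F|^2\int\big(\zeta^2|\nabla F|^2+|\nabla\zeta|^2|F|^2\big),
\]
so the term $\epsilon\bt^{\,4}$ is absorbed. Thus $F$ is bounded in $H^1_{loc}$, and in every $L^q_{loc}$, uniformly in $\epsilon$. Repeat the argument with $\zeta^2(1+|F|^2)^\sigma$ for a small $\sigma=\sigma(L)>0$. The term containing the derivative of the weight carries a factor $\sigma$ and is absorbed. Hence $\int_{B_{3R}}|F|^{2\sigma}|\nabla F|^2\le C_L$, and
\[
\int_{Y\cap B_{3R}}\big(|\nabla F|^2+|F|^4\big)\to0\quad\text{as }\epsilon\to0 .
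\]

Outside $Y$ equation \eqref{EL} holds. On $Y$ we have $J>0$, $E=e$, $\psi=\arg a$ and $\omega=\omega_0$, so the bounds on $\omega$ and $\nabla\psi$ follow from \eqref{frame} below. Direct differentiation and \eqref{dG} bound all the other terms in question by $C_L(|\nabla F|^2+|F|^4)$. It remains to choose $\epsilon(L)$ small enough.
\end{proof}

\section{Uniform estimate}\label{sec:est}

In this section $\phi=\phi_L$ and $I(r)=\int_{B_r}n^2$. Since $|\Xi|\le C(\kappa+\bt)n$, Proposition~\ref{prop:form}(a) and integration by parts give the preliminary bound
\begin{equation}\label{crude}
I(2R)\le C\kappa^2 .
\end{equation}

By \eqref{Esh}, $\nabla p=\Div f_1+f_0$ with $f_0,f_1$ bounded in $L^1(B_{3R})$. The weak type estimate for singular integrals shows that $p-p_0$ is bounded in $L^{1,\infty}(B_{2R})$ for suitable constants $p_0=p_0(L)$. Since $j\to1$ in measure, $p_0/\kappa\to h(1)-h'(1)$. We now replace $p$ by $p-p_0$ and change $z$ accordingly. This does not affect $\N$ or Proposition~\ref{prop:form}, because $J>0$ makes $d\psi$ a smooth closed form on all of $U$. The function $h-jh'$ decreases strictly on $[\frac12,\frac32]$. Hence, for some $c_0>0$,
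\begin{equation}\label{sat}
p\ge2c_0\kappa\ \text{ where }j\le\tfrac12,\qquad p\le0\ \text{ where }j\ge\tfrac32 .
\end{equation}
Furthermore,
\begin{equation}\label{weak}
Z_\Lambda=B_{2R}\cap\{|z|+|p|\ge\Lambda/4\}\quad\text{satisfies}\quad|Z_\Lambda|\le C/\Lambda .
\end{equation}

\begin{Lem}\label{lem:step}
There is $C_1$ with the following property. Let $R\le r<r'\le2R$, $d=r'-r$, $C_1\le\Lambda\le c_0\kappa$ and
\[
\delta=\frac1\Lambda\Big(I(r')\int_{Z_\Lambda}\bt^{\,2}\Big)^{1/2}+\frac1{d\sqrt\Lambda}.
\]
If $d^2\log(1/\delta)\ge C_1$, then $I(r)\le Cd^{-1}\sqrt{\Lambda I(r')}+C\Lambda^{-1/10}I(r')$.
\end{Lem}

\begin{proof}
Put $r''=r+d/2$. Write $id=G_1+G_2$ with $G_1,G_2$ as in Proposition~\ref{prop:form}(c), where $G_2=0$ on $(-\infty,\Lambda]$ and $G_1$ is constant on $[2\Lambda,\infty)$. Then $\N=\N_1+\N_2$ with $\N_i=-d\Xi_{G_i}$. Where $j>\frac32$ we have $\N_1=\N$ and $\N_2=0$ by \eqref{sat}. Hence (a) and (c) bound the negative parts:
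\begin{equation}\label{neg}
\int_{B_{r'}}(\N_i)_-\le C\Lambda^{-1/10}I(r')+C\sqrt{I(r')} .
\end{equation}
By (a) it suffices to bound $\int_{B_r}\N_i$ from above for $i=1,2$. From (b),
\begin{equation}\label{W11}
\int_{Z_\Lambda\cap B_{r'}}|\nabla z|+|\cof F\,\nabla p|\le C\delta\Lambda .
\end{equation}
We also use that, for Lipschitz $w\ge0$,
\begin{equation}\label{rad}
\big|\{\varrho\in(r,r''):\max\nolimits_{\partial B_\varrho}w\ge1\}\big|\le C\int_{B_{r''}}(|\nabla w|+w).
\end{equation}

\emph{The form $\N_1$.} Apply \eqref{rad} to $w=\min(1,(2|z|/\Lambda-1)_+)$. For $C_1$ large, we find that $|z|\le\Lambda$ on $\partial B_\varrho$ for a set of radii $\varrho\in(r,r'')$ of measure at least $d/4$. On these circles $p\ge-\Lambda-C$. Moreover, $j\le\frac12$ forces $E/\rho_R\ge\Lambda$ there, by \eqref{sat}, and hence $t\ge1$. So (b) gives
\[
|\Xi_{G_1}|\le C\big(\min(|p|,\Lambda)+\bt\,\big)n .
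\]
By \eqref{weak}, $\int_{B_{2R}}\min(|p|,\Lambda)^2\le C\Lambda$. Averaging Stokes' formula over these radii yields one for which $\int_{B_\varrho}\N_1\le Cd^{-1}\sqrt{\Lambda I(r')}$. Together with \eqref{neg} this bounds $\int_{B_r}\N_1$.

\emph{The form $\N_2$.} Let $K=\overline B_{r''}\cap\{p\ge\Lambda/2\}$. We claim that no connected subset of $K$ meets both $\partial B_r$ and $\partial B_{r''}$.

Let $w$ be the product of a cutoff between $B_{r''}$ and $B_{r'}$ with a smooth function of $p$ that rises from $0$ to $1$ on $[\Lambda/4,\Lambda/2]$. Then $w=1$ on $K$, and \eqref{weak} and \eqref{W11} give
\[
\int|\nabla(w\circ\phi^{-1})|\,dy=\int|\cof F\,\nabla w|\,dx\le\delta':=C\delta .
\]
By the coarea formula, $\phi(K)$ is enclosed by finitely many closed curves of total length at most $\delta'$. Let $K_0\subset K$ be connected and $y_0\in\phi(K_0)$. The set $\mathcal R=\{|y-y_0|:y\in\phi(K)\}$ has measure at most $\delta'$. In particular $\phi(K_0)\subset\overline B_{\delta'}(y_0)$.

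Let $v(y)$ be the radial function about $y_0$ which falls from $1$ to $0$ with radial derivative proportional to $\varrho^{-1}$ on $[\delta',\sqrt{\delta'}]\setminus\mathcal R$ and zero elsewhere. Then $\int|\nabla v|^2\le C/\log(1/\delta)$. The gradient of $v\circ\phi$ vanishes a.e.\ on $K$, while $J\ge c$ on $B_{r''}\setminus K$ by \eqref{sat}. Therefore
\[
\int_{B_{r''}}\big(|\nabla(v\circ\phi)|+v\circ\phi\big)\le C\|F\|_{L^2}\|\nabla v\|_{L^2}+|K|+C\delta'\le\frac C{\sqrt{\log(1/\delta)}}.
\]
Since $v\circ\phi=1$ on $K_0$, the claim follows from \eqref{rad} if $C_1$ is large.

Consequently, each component of $B_{r''}\cap\{p>\Lambda/2\}$ that meets $B_r$ is relatively compact in $B_{r''}$. The form $\Xi_{G_2}$ vanishes where $p\le3\Lambda/4$, because $E\ge-C$. So $\N_2$ has integral zero over each of these components, and it vanishes on the rest of $B_r$. Now \eqref{neg} bounds $\int_{B_r}\N_2$.
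\end{proof}

\begin{Lem}\label{lem:unif}
For all large $L$ we have $I(R)\le C$.
\end{Lem}

\begin{proof}
First take $r'=2R$, $r=3R/2$ and $\Lambda=c_0\kappa$. By \eqref{weak} and the strong convergence of $\phi_L$, we have $\int_{Z_\Lambda}\bt^{\,2}\to0$. Hence $\delta\to0$ by \eqref{crude}, and Lemma~\ref{lem:step} gives $I(3R/2)\le C\kappa^{1.9}$.

Next let $r'\le3R/2$, and suppose that $I=I(r')$ exceeds a large constant $I_*$. Take $\Lambda=I^{0.51}\le c_0\kappa$ and $d=(200\,C_1/\log I)^{1/2}$. Then $\delta\le CI^{-0.01}$. As long as $r'-d\ge R$, the lemma applies and gives
\[
I(r'-d)\le Cd^{-1}I^{0.755}+CI^{0.949}\le I^{0.95}.
\]
Start from $r'=3R/2$ and repeat this step until the value is at most $I_*$. The numbers $\log I$ decrease geometrically, so the steps $d$ add up to at most $C/\sqrt{\log I_*}$. This is less than $R/2$ if $I_*$ is large.
\end{proof}

\section{Regularity proof}\label{sec:reg}

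By \eqref{n} and Lemma~\ref{lem:unif}, $\log(1+|\nabla\phi_L|^2)$ is bounded in $H^1(B_R)$. Trudinger's inequality shows that $\nabla\phi_L$ is bounded, and hence convergent, in every $L^q(B_R)$ with $q<\infty$. So $\nabla^2\phi_L$ is bounded in $L^q(B_R)$ for $q<2$. Along a subsequence, the measures $n^2dx$ converge weakly to a finite measure $\mathsf N$ on $B_R$.

From now on $F,t,n$ refer to $\phi_*$ unless they carry an index $L$. Lower semicontinuity gives $n^2dx\le\mathsf N$. Dividing \eqref{Esh} by $\rho_R$ and passing to the limit, we see that $\rho_R^{-1}\Div(F^\top DQ-QI)$ is a gradient. Thus there is a function $p$, lying in $W^{1,q}(B_R)$ for all $q<2$, with
\begin{equation}\label{lim}
\rho_R\nabla p=F^\top\Div DQ(F).
\end{equation}
After multiplying $p$ by $2\mu+\lambda$, this is \eqref{KKT}.

\begin{Lem}\label{lem:exp}
Let $\mathsf K(x,r)=(\fint_{B_{2r}(x)}\bt^{\,4})^{1/2}$. Then $\mathsf K(x,r)=o(\log(1/r))$ as $r\to0$, uniformly in $x\in B_{R/4}$.
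\end{Lem}

\begin{proof}
Let $z=Q/\rho_R-p$ and $m=1+|z|+|p|$. Then $\bt^{\,2}\le Cm$, and $m$ lies in every $L^q(B_R)$ with $q<\infty$. Equation \eqref{lim} gives $|\nabla z|+|\cof F\,\nabla p|\le C\bt n$, by the computation \eqref{z} below.

Take a cutoff $\zeta$ between $B_{R/2}$ and $B_R$, and put $z_1=\zeta^2z$, $p_1=\zeta^2p$ and $m_1=1+|z_1|+|p_1|$. Then
\[
|\nabla z_1|+|\cof F\,\nabla p_1|\le\sqrt{m_1}\,f,\qquad f=C(n+m)\in L^2(B_R).
\]
By a change of variables and Piola's identity, $p_1\circ\phi_*^{-1}$ has the weak gradient $(F^{-\top}\nabla p_1)\circ\phi_*^{-1}$.

Given $\delta>0$, choose $l\ge1$ with $\int_{\{m_1>l\}}f^2\le\delta$. The sharp Sobolev inequality \cite{Ta} gives $\|w\|_{q}\le C\sqrt q\,\|\nabla w\|_{2q/(q+2)}$ for compactly supported $w$ and $q\ge2$. Apply it to $(|z_1|-l)_+$ and to $(|p_1|-l)_+\circ\phi_*^{-1}$. Since $c\le J\le C$, H\"older's inequality yields
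\[
\|m_1\|_q\le Cl+C\sqrt{q\delta}\,\|m_1\|_q^{1/2}.
\]
Hence $\|m_1\|_q=o(q)$ as $q\to\infty$. Finally $\mathsf K(x,r)\le Cr^{-2/q}\|m_1\|_q$, and we take $q=\log(1/r)$.
\end{proof}

\begin{Lem}\label{lem:hole}
For $x\in B_{R/4}$ and small $r$,
\[
\mathsf N(B_r(x))\le C\,\mathsf K(x,r)\,\mathsf N\big(B_{2r}(x)\setminus B_r(x)\big)+Cr .
\]
\end{Lem}

\begin{proof}
For each $L$ choose a circle $S=\partial B_\varrho(x)$, $r<\varrho<3r/2$, on which the integrals of $n_L^2$, $\bt_L^{\,4}$ and $|j_L-1|$ are at most four times their means over $\varrho$. The oscillation of $\log(1+|F_L|^2)$ on $S$ is bounded, so $|F_L|<L$ on $S$ for large $L$. Since $|\nabla j_L|\le n_L/L$ in $\A$, we also have $j_L\to1$ uniformly on $S$. Thus Proposition~\ref{prop:form}(d) applies on $S$. The angle $\psi$ has a single-valued branch, because $J_L>0$ in the simply connected set $U$. We may therefore subtract constants from the $f_i$, and obtain
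\[
\Big|\int_S\Xi\Big|\le C\int_S\bt_L^{\,2}n_L\int_Sn_L\le C\Big(\fint_{B_{2r}(x)}\bt_L^{\,4}\Big)^{1/2}\int_{B_{3r/2}(x)\setminus B_r(x)}n_L^2 .
\]
Combine this with Proposition~\ref{prop:form}(a) and Stokes' formula, let $L\to\infty$, and use $\int_{B_{2r}(x)}\bt^{\,2}\le Cr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
For $x\in B_{R/4}$ put $N_i=\mathsf N(B_{2^{-i}}(x))+2^{-i}$. Lemma~\ref{lem:hole} gives
\begin{equation}\label{hole}
N_i\le C\,\mathsf K(x,2^{-i})\,(N_{i-1}-N_i).
\end{equation}
By Lemma~\ref{lem:exp}, $N_i\le(1-4/i)N_{i-1}$ for large $i$, so $N_i\le Ci^{-4}$ uniformly in $x$. By Poincar\'e's inequality, the means of $\log(1+|F|^2)$ over consecutive discs differ by at most $Ci^{-2}$. Hence $F$ is bounded on $B_{R/4}$.

For $x\in B_{R/8}$ the factor $\mathsf K$ in \eqref{hole} is now bounded, so $N_i$ decays geometrically. By Morrey's lemma and \eqref{lim}, $F$ and $p$ are H\"older continuous and belong to $H^1$ near $x_0$.

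The pair $w=(F,p)$ solves
\[
\operatorname{curl}F=0,\qquad \cof F:\partial_lF=\partial_l\frac{\rho_R}{\rho_T\circ\phi_*}\quad(l=1,2),\qquad \Div DQ(F)=(\rho_T\circ\phi_*)\cof F\,\nabla p .
\]
This is a system $\sum_lA_l\partial_lw=f$ with H\"older coefficients and bounded $f$. Its symbol is injective for $\xi\ne0$. Indeed, an element of the kernel has the form $(v\otimes\xi,\hat p)$ with $v\cdot\cof F\,\xi=0$. Multiplying the last equation by $v$ gives $Q(v\otimes\xi)=0$. So $v=0$ by \eqref{Q}, and then $\hat p=0$.

Therefore $\sum_{i,l}\partial_i(A_i^\top A_l\partial_lw)=\sum_i\partial_i(A_i^\top f)$ satisfies the Legendre--Hadamard condition. The $L^q$ theory of such systems gives $w\in W^{1,q}$ near $x_0$ for all $q<\infty$. If the densities are $C^{m,\alpha}$, the Schauder estimates give $w\in C^{m,\alpha}$ by induction. As $x_0$ was arbitrary and $\phi_*$ is a homeomorphism with $J\ge c$, the theorem follows.
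\end{proof}

\section{Conclusion}\label{sec:con}

In two dimensions the linear elastic energy selects diffeomorphisms among the mass preserving deformations, whatever the contrast of the images and the ratio of the Lam\'e parameters. Every minimizer solves the optimality system in the strong sense, and for densities in $C^{m,\alpha}$ it gains a full derivative. The result is an interior one. Regularity up to the boundary, images with jumps and the three-dimensional problem are not treated here.

\appendix
\section{Pointwise inequalities}\label{app}

Everything below remains valid, with the same constants, if $\chi$ is multiplied by a number in $[0,1]$.

\subsection{Principal frame}\label{A1}
At the point considered, rotate source and target separately so that $F=\operatorname{diag}(t,s)$. Write $\phi=(u,v)$ in these frames, and let lower indices on scalar functions denote derivatives. Then
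\begin{equation}\label{frame}
\begin{gathered}
n^2=\bt^{\,2}+\frac{1+s^2}{1+t^2}|\partial_1F|^2+|\partial_2F|^2,\qquad J_l=su_{1l}+tv_{2l},\\
2\omega_0=t\,du_2-s\,dv_1,\qquad d\arg a=\frac{dv_1-du_2}{t+s},\qquad d\arg b=\frac{dv_1+du_2}{t-s}.
\end{gathered}
\end{equation}
In particular $|\omega_0|\le C\bt n$. For $0\le j\le\frac32$ we have
\begin{equation}\label{Jj}
J_1=(\rho_R/\rho_T)j_1+O(\bt\,),\qquad J_2=(\rho_R/\rho_T)j_2+O(1).
\end{equation}

In $\A$, multiply \eqref{EL} by $(\cof F)^{-1}$. All terms except the one containing $\kappa h''\nabla j$ are $O(t^3n)$. Hence $|\nabla j|\le CL^{-14}n$ in $\A$.

Let $\Phi(F)=e-2\gamma\chi g(F)(\Im a)^2$, where $\chi$ is frozen at its value at the point. Define
\[
E=F:D\Phi-\Phi,\qquad\partial_lP=D^2\Phi(F)\,\partial_lF .
\]
The Hessian of $\Phi$ is bounded, and it is at least $(1-\gamma)/2$ on rank-one matrices of unit norm. Also $E-\Phi=O(e/\log L)$, and this difference vanishes outside $\A\cap\{|F|\ge L\}$. With \eqref{Q} we get $ce-C\le E\le Ce$. Equation \eqref{EL} gives $\rho_R\nabla p=F^\top X$, where $X=(X^1,X^2)$ satisfies
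\begin{equation}\label{X}
\begin{aligned}
X&=\Div P+O\big(1+n/\max(t,L)\big)&&\text{in }\A,\\
X&=\Div P=\Delta\phi=-\rho_T\kappa h''\,(sj_1,tj_2)&&\text{outside }\A .
\end{aligned}
\end{equation}
Moreover $\partial_lE=F:\partial_lP$, with an error $O(t^2|\nabla j|)$ in $\A$. It follows that
\begin{equation}\label{z}
\rho_R\nabla z=\big(s\,\partial_1P_{22}-t\,\partial_2P_{12},\ t\,\partial_2P_{11}-s\,\partial_1P_{21}\big)+O(n+\bt^{\,2}).
\end{equation}
Since $X=0$ unless $\frac12\le j\le\frac32$, these formulas prove the bounds on $\nabla z$, $\nabla p$ and $\nabla j$ in Proposition~\ref{prop:form}(b).

\subsection{Isotropic region}
We have $-d\omega_0=u_{12}^2-u_{11}u_{22}+v_{12}^2-v_{11}v_{22}=\frac12(|\nabla F|^2-|\Delta\phi|^2)$. Identify vectors with one-forms. For $J>0$, expanding both sides with \eqref{frame} verifies the identity
\begin{equation}\label{iso}
d\arg a\wedge F^\top\Delta\phi-d\omega_0=\frac{s|\partial_1F|^2+t|\partial_2F|^2-\nabla J\cdot\Delta\phi}{t+s}.
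\end{equation}
Let $\omega_1=\Im(\bar a\,da+\bar b\,db)$, so that $2\omega_1=t\,dv_1-s\,du_2$.

\begin{Lem}\label{lem:iso}
Let $p=\kappa(h-jh')$ and let $\nu\in[0,1]$ be constant. If $\Delta\phi=-\nu\rho_T\kappa h''\cof F\,\nabla j+f$, then
\begin{align*}
-d(\nu p\,d\arg a+\omega_0/\rho_R)&\ge cn^2-C\big(\bt^{\,2}+|f||\nabla F|+|f|^2\big),\\
-d(\nu p\,\omega_1)&\ge c|\Delta\phi|^2-C_L\big(n|\nabla F|+\bt^{\,2}+|f|^2\big).
\end{align*}
\end{Lem}

\begin{proof}
Differentiating $1/\rho_R$ contributes $O(\bt n)$ to the first form, and $|d\omega_1|\le Cn|\nabla F|$. If $j\notin(\frac12,\frac32)$, then $dp=0$ and $\Delta\phi=f$, and both claims follow.

Otherwise $c\le J\le C$ and $\nu\rho_R\nabla p=F^\top(\Delta\phi-f)$. Since $\nabla j\cdot(\Delta\phi-f)\le0$, \eqref{Jj} gives
\[
\nabla J\cdot\Delta\phi\le Ct\big(|\nabla F|+|f|+|f||\nabla F|\big).
\]
The first claim now follows from \eqref{iso}. For the second, \eqref{frame} gives
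\[
2\nu\,\omega_1\wedge dp=\nu\big(\Delta\phi\cdot\cof F\,\nabla p-\nabla J\cdot\nabla p\big)=\frac j{\rho_T}\Delta\phi\cdot(\Delta\phi-f)+\nu\kappa jh''\,\nabla J\cdot\nabla j ,
\]
and $\nabla J\cdot\nabla j\ge-C\bt^{\,2}$ by \eqref{Jj}.
\end{proof}

\subsection{Elliptic coordinates}\label{A3}
In this subsection we use the original coordinates. For $k\in[1-\gamma,1]$ put
\[
w=(\Re a)^2+k(\Im a)^2,\qquad \sigma=\Re a+ik\Im a,\qquad Q_k=2w-J=e-2(1-k)(\Im a)^2 .
\]
Then $\Div DQ_k=4\bar\partial\sigma$. For $J>0$ we have $|a|^2\ge J$. Hence the equations
\[
a=A\cos\theta+\frac i{\sqrt k}B\sin\theta,\qquad A=\sqrt{J+\xi},\qquad B=\sqrt{kJ+\xi}
\]
determine $\xi\ge0$ and an angle $\theta$ as smooth functions of $(a,J,k)$. The decisive fact is that $|b|^2=|a|^2-J$ factorizes in these coordinates:
\begin{equation}\label{fac}
|b|^2=\xi\,\Theta,\qquad \Theta=\cos^2\theta+k^{-1}\sin^2\theta .
\end{equation}
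For $0\le\eta\le1$ define
\begin{gather*}
\psi=\arg(\sqrt k\cos\theta+i\sin\theta),\qquad \mathcal L=\eta\xi+(1-\eta)\int_0^\xi\frac{\xi'\,d\xi'}{\sqrt{(J+\xi')(kJ+\xi')}},\\
\omega_{k,\eta}=\mathcal L\,d\arg b-w\,d\psi,\qquad \mathcal Q_{k,\eta}=d\psi\wedge F^\top\Div DQ_k-d\omega_{k,\eta}.
\end{gather*}
The form $\omega_{k,\eta}$ is smooth also at $b=0$, since $\mathcal L\,d\arg b=\frac{\mathcal L}{\xi\Theta}\Im(\bar b\,db)$. For $k=\eta=1$ we have $\psi=\arg a$ and $\omega_{1,1}=\omega_0$. For fixed $F,k,\eta$, the expression $\mathcal Q_{k,\eta}$ is a quadratic form in the second derivatives of $\phi$. It is affine in $\eta$.

\begin{Lem}\label{lem:ell}
For every compact set $\mathcal K\subset\{J>0\}$ there is a smooth function $\eta(k)\in(0,1]$ with $\eta(1)=1$ such that $\mathcal Q_{k,\eta(k)}\ge c|\nabla F|^2$ whenever $F\in\mathcal K$ and $\nabla J=0$.
\end{Lem}

\begin{proof}
First let $\eta=0$. Since $\nabla J=0$, we treat $J$ as a constant. Put $\ell=\log(A+B)$, so that $A_\ell=B$ and $B_\ell=A$. Differentiation gives
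\begin{equation}\label{CR}
d\sigma=i\sqrt k\,(a_\ell\,d\theta-a_\theta\,d\ell),\qquad d\psi=\frac{d\theta}{\sqrt k\,\Theta},\qquad d\mathcal L=2\xi\,d\ell .
\end{equation}
Let $\Pi=F^\top\Div DQ_k-dw$ and $\Gamma=\Im(\bar b\,db)$. By \eqref{fac},
\[
\Theta\,\mathcal Q_{k,0}=k^{-1/2}d\theta\wedge\Pi-2\,d\ell\wedge\Gamma .
\]
Set $R_1=\Re(\bar aa_\ell)=AB\Theta$ and $R_2=\Re(\bar aa_\theta)$. For a real one-form, let a superscript $+$ denote the coefficient of $d\bar x$. Then $(F^\top\Div DQ_k)^+=2(\bar a\,\bar\partial\sigma+b\,\partial\bar\sigma)$ and $dw=2\Re(\bar a\,d\sigma)$. Also $\partial b=\bar\partial a$ and $d|b|^2=d|a|^2$. Together with \eqref{CR} this gives
\[
\Pi^+=2i\sqrt k\,(R_1\bar\partial\theta-R_2\bar\partial\ell)+2b\,\partial\bar\sigma,\qquad
\Gamma^+=ib\,\partial\bar a-i(R_1\bar\partial\ell+R_2\bar\partial\theta).
\]
We insert these into $d\theta\wedge\Pi=4\Im(\partial\theta\,\Pi^+)$ and $d\ell\wedge\Gamma=4\Im(\partial\ell\,\Gamma^+)$. The terms with $R_2$ cancel, and by \eqref{CR}
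\[
\partial\ell\,\partial\bar a+ik^{-1/2}\partial\theta\,\partial\bar\sigma=\bar a_\ell\big((\partial\ell)^2+(\partial\theta)^2\big).
\]
We arrive at
\begin{equation}\label{key}
\tfrac18\Theta\,\mathcal Q_{k,0}=AB\Theta\big(|\partial\ell|^2+|\partial\theta|^2\big)-\Re\Big[b\,\bar a_\ell\big((\partial\ell)^2+(\partial\theta)^2\big)\Big].
\end{equation}

Here $|a_\ell|^2\le A^2\Theta$ and $|b|^2=\xi\Theta<B^2\Theta$. So $\mathcal Q_{k,0}\ge0$, with equality only if $\nabla a=0$. In that case $\partial b=0$ and $\bar b\,\bar\partial b=\bar\partial|b|^2=0$. A nonzero null vector therefore requires $b=0$, and on it $\mathcal Q_{k,1}=2|\bar\partial b|^2/\Theta>0$.

By compactness there is $\eta_0>0$ such that $\mathcal Q_{k,\eta_0}$ is positive definite on $\{\nabla J=0\}$ for all $F\in\mathcal K$ and all $k$. By \eqref{iso}, so is $\mathcal Q_{1,1}$. Hence so is $\mathcal Q_{k,\eta}$ for $k$ near $1$ and all $\eta\in[\eta_0,1]$. We let $\eta(k)$ rise from $\eta_0$ to $1$ in this range of $k$.
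\end{proof}

We can now define the objects of Proposition~\ref{prop:form}. In $\psi$ and $\omega_{k,\eta(k)}$ substitute $k=1-\gamma\chi(j)g(F)$, so that $Q_k=\Phi$, and let $d\psi$ be the total differential. With
\[
\alpha=\tfrac12(\arg b+\arg a),\qquad\beta=\tfrac12(\arg b-\arg a),
\]
set $\omega=\omega_{k,\eta(k)}+(E-\Phi)\,d\beta$. The last term is smooth, since $b\neq0$ on its support. Outside $\A$ we have $\omega=\omega_0$, and this defines $\omega$ for $J\le0$ as well. For $\mathcal K$ we take a compact set containing all matrices with $t\le T$ that occur in $\A$, where $T$ is fixed in the next subsection. The parameter $L$ is chosen after $T$ and $\eta$.

\subsection{Large gradients}\label{A4}
Let $t$ be large and $0<j\le\frac32$, so that $0<s\le C/t$. In the principal frame $\partial_1F=O(tn)$, $\partial_2F=O(n)$ and $X=O(tn)$. By \eqref{frame},
\[
\alpha_l=v_{1l}/t+O(n/t^3),\qquad\beta_l=u_{2l}/t+O(n/t^2).
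\]
Write $\mathcal E$ for any quantity of size $O(n^2t^{-1}\log t+tn)$. From $\rho_R\nabla p=(tX^1,sX^2)$, the formula for $J_1$ and \eqref{z} we get
\begin{equation}\label{two}
\begin{aligned}
\rho_R\,d\alpha\wedge dp&=\frac st\big(u_{11}X^1+v_{11}X^2\big)-\frac{J_1X^1}t+\mathcal E,\\
\rho_R\,d\beta\wedge dz&=u_{12}\,\partial_2P_{11}+u_{22}\,\partial_2P_{12}+\mathcal E .
\end{aligned}
\end{equation}
Put $\tilde\psi=\psi-\arg a$ and $\tilde\omega=\omega-E\,d\beta$. Then
\begin{gather}
\tilde\omega=(\mathcal L-w)\,d\alpha+(\mathcal L-w+J)\,d\beta-w\,d\tilde\psi,\notag\\
\Xi_G=G(p)\,d\alpha-G(-z)\,d\beta+G(p)\,d\tilde\psi+\bar G\,\tilde\omega/\rho_R.\label{split}
\end{gather}

Call a one-form \emph{tame} if its two components are $O(n)$ and $O(n/t)$. The wedge product of two tame forms is $O(n^2/t)$. The forms $d\alpha$, $d\beta$, $d\rho_R$, $t^{-1}dF$, $t^{-2}dp$ and $t^{-2}dz$ are tame. By \eqref{dG}, so is $d\bar G$.

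\emph{Inside $\A$.} By \eqref{Jj} and the bound on $\nabla j$, the forms $dJ$ and $(\log L)\,dk$ are tame. So is $d\eta(k)$, with a constant independent of the function $\eta$ once $L$ is large. The explicit formulas of Section~\ref{A3} give $\tilde\psi=O(t^{-2})$ and $\mathcal L-w=O(\log t)$. These bounds persist under $t\partial_a$, $t\partial_{\bar a}$, $\partial_J$, $\partial_k$ and $\partial_\eta$. Hence the last two terms of \eqref{split} have exterior derivative $\mathcal E$, and
\begin{equation}\label{in}
-d\Xi_G=G'(p)\,d\alpha\wedge dp+G'(-z)\,d\beta\wedge dz+\mathcal E .
\end{equation}
Further $J_1X^1/t=\mathcal E$ and $v_{12},v_{22}=O(n/t)$. Up to terms $\mathcal E$, the right-hand sides of \eqref{two} are therefore values of $D^2\Phi$ on rank-one matrices. The first is $s/t$ times its value on $(u_{11},v_{11})\otimes e_1$, and the second is its value on $e_1\otimes(u_{12},u_{22})$. Thus
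\begin{equation}\label{pos}
d\alpha\wedge dp\ge ct^{-2}(u_{11}^2+v_{11}^2)+\mathcal E,\qquad d\beta\wedge dz\ge c(u_{12}^2+u_{22}^2)+\mathcal E .
\end{equation}
Taking $G=id$, we can fix $T$, independently of $\eta$ and $L$, such that $\N\ge cn^2-Ct^2$ in $\A\cap\{t\ge T\}$.

\emph{Outside $\A$.} Here $\tilde\psi=0$, $\tilde\omega=-J\,d\alpha$ and $P=F$. By \eqref{X} and \eqref{Jj}, $J_1\Delta u\le Ct^2n$ and $J_2\Delta v\le Ctn$. So both expressions in \eqref{two} are bounded below by terms $\mathcal E$. Formula \eqref{in} holds with the additional term $\bar G\,dJ\wedge d\alpha/\rho_R$, and
\[
dJ\wedge d\alpha=v_{12}^2+v_{22}^2-J_2\Delta v/t+\mathcal E
\]
is also bounded below by a term $\mathcal E$.

In both cases we conclude that
\begin{equation}\label{large}
-d\Xi_G\ge-C(n^2t^{-1/2}+tn).
\end{equation}

\subsection{Proof of the propositions}

\begin{proof}[Proof of Proposition \ref{prop:form}]
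Outside $\A$, (a) is Lemma~\ref{lem:iso} with $\nu=1$ and $f=0$. In $\A\cap\{t\ge T\}$ it was shown in Section~\ref{A4}. In $\A\cap\{t\le T\}$ we have $g=1$ and $|\nabla k|+|\nabla J|\le C(1+n/L)$. There \eqref{X} and Lemma~\ref{lem:ell} give
\[
\rho_R\N=\mathcal Q_{k,\eta(k)}+O(n+n^2/L)\ge c|\nabla F|^2-C|\nabla J|^2-C(n+n^2/L),
\]
which proves (a) for large $L$.

The bounds on $\omega$ and $\nabla\psi$ in (b) follow from \eqref{frame} and the estimates for $\tilde\psi$ and $\tilde\omega$. The other bounds in (b) were shown in Section~\ref{A1}.

For $t\ge\Lambda^{1/5}$, (c) follows from \eqref{large}. For $t\le\Lambda^{1/5}$ we write
\[
-d\Xi_G=G'(p)\,\N+(G'(p)-\bar G)\,d(\omega/\rho_R)-d\bar G\wedge\omega/\rho_R .
\]
Here $|G'(p)-\bar G|\le C\bt^{\,2}/\Lambda$, $|d(\omega/\rho_R)|\le C\bt^{\,2}n^2$ and $|d\bar G|\le C\bt^{\,2}n/\Lambda$. The last two terms are thus $O(\Lambda^{-1/5}n^2)$, and (c) follows from (a).

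Finally, where $\chi=g=1$ we have, with $\hat b=b/|a|$,
\[
\Xi=\Big(p-\frac w{\rho_R}\Big)d\psi+\frac{|a|^2\mathcal L}{\rho_R\,\xi\Theta}\,\Im\big(\overline{\hat b}\,d\hat b\big).
\]
Apart from $p$, the coefficients are $O(t^2)$, and they remain so under $t\partial_F$ at fixed $J$ and under $\partial_J$. Since $|\nabla F|/t+|\nabla J|\le Cn$ and $|\nabla p|\le Ct^2n$, this proves (d).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:form2}]
Define $p,\psi,\omega$ with $(\tau-1)_+\chi$ in place of $\chi$, and put $\A=\emptyset$ if $\tau\le1$. Let
\[
\nu=\min(\tau,1)\,c_\epsilon/m_\epsilon,\qquad \Xi'=\nu p\,d\psi+\omega/\rho_R+\delta\,\nu p\,\omega_1 ,
\]
with a small constant $\delta>0$. This form is smooth for all $F$, because $p=0$ for $j\le\frac12$. It has the stated growth and equals $\omega_0/\rho_R$ for $|F|\ge\exp(4/\epsilon)$.

In $\A$ we have $\nu=1$ and $|\nabla F|^2+|d(p\,\omega_1)|\le C_Ln^2$, so \eqref{tame} follows from Proposition~\ref{prop:form}(a). Outside $\A$ the Euler--Lagrange equation has the form assumed in Lemma~\ref{lem:iso}, with $|f|\le C_L\epsilon(|\nabla F|+\bt^{\,2})$. Differentiating $\nu$ contributes at most $C_L\epsilon|\nabla F|^2$ to $d\Xi'$. Hence
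\[
-d\Xi'\ge cn^2+\delta\big(c|\Delta\phi|^2-C_Ln|\nabla F|\big)-C_L\big(\bt^{\,2}+\epsilon|\nabla F|^2+\epsilon\bt^{\,4}\big).
\]
By \eqref{frame}, $|\nabla F|^2\le C(|\Delta\phi|^2+n^2)$. Choosing first $\delta=\delta(L)$ and then $\epsilon$ small proves \eqref{tame}.
\end{proof}

\end{document}
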